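\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tFDR}{\mathrm{FDR}}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A Counting Proof of FDR Control\\ for Knockoffs with Exchangeable Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting knockoffs is a method for controlling the false discovery rate (FDR)
when the null statistics are exchangeable with a set of artificial ones.
Weinstein, Barber and Cand\`es proved its validity, with and without an estimate
of the proportion of nulls, using a supermartingale and two hypergeometric
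identities. Later proofs use positive dependence or an auxiliary leave-one-out
procedure. In this paper we derive both theorems from one deterministic count:
we swap a null statistic with each knockoff in turn, and add up its
contributions to the false discovery proportion. The argument needs no
martingale, no conditioning and no auxiliary threshold, and it allows ties.
\end{abstract}

\section{Introduction}

Suppose that we have scored $p$ candidate variables, for example by how early
each enters the Lasso path, and want to select those with high scores while
keeping the false discovery rate (FDR) below $q$. The distribution of a null
score is unknown. We have, however, also scored $r$ artificial variables, or
knockoffs, which are exchangeable with the nulls. The number of knockoffs above
a threshold then indicates how many nulls lie above it, and we can use the
lowest threshold at which the estimated proportion of false discoveries is at
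most $q$. The difficulty in analyzing this rule is that the same knockoffs
serve both to choose the threshold and to assess it.

Building on \citet{barber2015}, \citet{weinstein2017} proved that the rule
controls the FDR (their Theorem 3.1), and that it still does so with an estimate
of the null proportion in the style of \citet{storey2002} (their Theorem 3.3).
These are the two theorems of their paper; its asymptotic power calculations do
not concern us here. Their proofs apply optional stopping to a supermartingale
and evaluate two hypergeometric expectations.

The first theorem has since been proved in several ways. The rule is the
procedure of \citet{benjamini1995} applied to conformal $p$-values
\citep{mary2022}. \citet{bates2023} and \citet{marandon2024} showed that these
$p$-values are positively dependent, so that the theorem of
\citet{benjamini2001} applies. \citet{marandon2024} also gave a leave-one-out
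proof, which compares the procedure with one run on modified $p$-values. The
shortest proof we know is the e-value argument of \citet{lee2024} and
\citet{lee2026}. It constructs for each null a second threshold, symmetric in
that null and the knockoffs, and shows that the two thresholds agree when the
null is selected. It then bounds the mean of an e-value by exchangeability, and
converts this into a bound on the FDR.

Our proof works with the original rule alone. Pool the score of one null with
the $r$ knockoff scores, and hand each of the $r+1$ values to the null in turn.
Consider the {\it lowest} value that gets the null selected, and suppose that
$R$ variables and $V_1$ knockoffs then pass the threshold. At most $1+V_1$ of
the values get the null selected, and each makes it one of exactly $R$
discoveries. Its contributions to the false discovery proportion therefore add
up to at most $(1+V_1)/R$, which is the very ratio that the rule keeps small.

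The ingredients have precedents. Pooling one null with the knockoffs, and using
the stability of the threshold under changes above it, are common to the
leave-one-out proofs just cited; for paired knockoffs, see \citet{barber2020}.
Looking at the lowest selected value is the classical way to show that a rank
$p$-value is valid \citep[see, e.g.,][]{harrison2012}. Our contribution is to
apply that classical step directly to the false discovery proportion, which
removes the auxiliary constructions and gives both theorems.

Section \ref{sec:main} states and proves the two theorems, and relies on no
outside result. Section \ref{sec:discussion} discusses the proof and its
sharpness. The Appendix deals with a convention in the definition of the
threshold.

\section{FDR control by counting}\label{sec:main}

\subsection{A knockoff filter for exchangeable statistics}

Let $\calH=\{1,\dots,p\}$ index the original variables, let
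$\calH_0\subseteq\calH$ be the fixed set of nulls, and let
$\calK_0=\{p+1,\dots,p+r\}$ index the knockoffs. We observe real statistics
$\bT=(T_1,\dots,T_{p+r})$, possibly with ties, and write
$\calT=\{T_1,\dots,T_{p+r}\}$ for the set of their values. Put
\[
V_0(t)=|\{i\in\calH_0:T_i\ge t\}|,\quad
V_1(t)=|\{i\in\calK_0:T_i\ge t\}|,\quad
R(t)=|\{i\in\calH:T_i\ge t\}|.
\]
A procedure with threshold $\tau$ rejects the hypotheses $j\in\calH$ with
$T_j\ge\tau$, so that
\[
\tFDR=\EE\left[\frac{V_0(\tau)}{1\vee R(\tau)}\right].
\]
Fix a level $q>0$. As is customary, each threshold is a minimum over observed
values, with $\min\emptyset=\infty$. \citet{weinstein2017} write an infimum over
real $t$, and use in their proofs that the defining inequality holds at the
threshold. The Appendix checks that the rejections are then the same as here,
and shows that without this convention ties can make both statements false.

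\begin{theorem}[FDR control; Theorem 3.1 in \citealp{weinstein2017}]
\label{thm:plain}
Assume that the distribution of $\bT$ is invariant under permutations of the
coordinates in $\calH_0\cup\calK_0$. Then the procedure with threshold
\begin{equation}\label{eq:tau}
\tau=\min\left\{t\in\calT:\ \frac{1+V_1(t)}{1\vee R(t)}\le q\,\frac{1+r}{p}\right\}
\end{equation}
has $\tFDR\le q\,|\calH_0|/p$.
\end{theorem}

\begin{proof}
The false discovery proportion is the sum over $j\in\calH_0$ of
\[
f_j(\bT)=\frac{\one\{T_j\ge\tau\}}{1\vee R(\tau)}.
\]
Fix $j\in\calH_0$. For $k\in\calB=\{j\}\cup\calK_0$, let $\bT^k$ be $\bT$ with
coordinates $j$ and $k$ swapped, so that $\bT^j=\bT$. The value $f_j(\bT^k)$ is
found by running the procedure on $\bT^k$, while $\tau$, $V_1$ and $R$ refer to
$\bT$. We have
\begin{equation}\label{eq:swap}
T_k\ge T_j\ge\tau\quad\Longrightarrow\quad f_j(\bT^k)=1/R(\tau),
\end{equation}
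because such a swap changes neither $\calT$ nor the counts $V_1(t)$ and $R(t)$
at any $t\le\tau$, and so does not move the threshold.

Now consider $\sum_{k\in\calB}f_j(\bT^k)$ for a fixed vector
$\bT\in\RR^{p+r}$. Its $k$th term hands the value $T_k$ to variable $j$ and the
other $r$ values indexed by $\calB$ to the knockoffs, whose order is irrelevant.
Rearranging $(T_k)_{k\in\calB}$ therefore only reorders the terms. So, unless
the sum is zero, we may assume in bounding it that $T_j$ is the smallest of the
values that give a nonzero term. Every nonzero term then has
$T_k\ge T_j\ge\tau$. There are at most $1+V_1(\tau)$ such indices $k$, and
\eqref{eq:swap} gives
\begin{equation}\label{eq:count}
\sum_{k\in\calB}f_j(\bT^k)\le\frac{1+V_1(\tau)}{R(\tau)}.
\end{equation}
By \eqref{eq:tau}, the sum is thus at most $q(1+r)/p$ for every vector $\bT$.

For random $\bT$, each of the $1+r$ vectors $\bT^k$ has the distribution of
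$\bT$. Hence $\EE f_j(\bT)\le q/p$, and summing over $j\in\calH_0$ finishes the
proof.
\end{proof}

To see the count at work, take $p=3$, $r=5$ and $q=1/2$, so that $q(1+r)/p=1$.
Let the two original variables other than $j$ have statistics $9$ and $7$, and
let the pooled values be $8,6,5,3,2,1$. The six runs of the procedure give
\[
\begin{array}{l|cccccc}
\text{value handed to } j & 8 & 6 & 5 & 3 & 2 & 1\\ \hline
\text{threshold} & 5 & 5 & 5 & 7 & 7 & 7\\
f_j & 1/3 & 1/3 & 1/3 & 0 & 0 & 0
\end{array}
\]
The proof reads the total of the last row off the run in which $j$ holds the
value $5$, where $1+V_1(\tau)=R(\tau)=3$.

\subsection{Adapting to the proportion of nulls}

To recover the factor $|\calH_0|/p$ lost in Theorem \ref{thm:plain}, fix
$t_0\in\RR$ and count the original variables and the knockoffs with low
statistics,
\[
U=|\{i\in\calH:T_i\le t_0\}|,\qquad U_1=|\{i\in\calK_0:T_i\le t_0\}|.
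\]
\citet{weinstein2017} estimate the null proportion by
\[
\widehat\pi_0=\frac{1+r}{p}\cdot\frac{1+U}{U_1},
\]
with $\widehat\pi_0=\infty$ if $U_1=0$. They replace $p$ by $p\widehat\pi_0$ in
\eqref{eq:tau} and admit only thresholds $t\ge t_0$. This is the rule
\eqref{eq:tau-est} below. We show that a null's expected share of the
discoveries is at most $q$ times its expected share of the $U$ low statistics.

\begin{theorem}[FDR control with an estimated null proportion; Theorem 3.3 in
\citealp{weinstein2017}]\label{thm:est}
Under the assumption of Theorem \ref{thm:plain}, the procedure with threshold
\begin{equation}\label{eq:tau-est}
\tau=\min\left\{t\in\calT,\ t\ge t_0:\
\frac{1+V_1(t)}{1\vee R(t)}\le q\,\frac{U_1}{1+U}\right\}
\end{equation}
has $\tFDR\le q$.
\end{theorem}

\begin{proof}
Fix $j\in\calH_0$, define $f_j$ with the new threshold, and put
\[
g_j(\bT)=\frac{\one\{T_j\le t_0\}}{1\vee U}.
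\]
The implication \eqref{eq:swap} still holds. If $T_j>t_0$, the swap leaves $U$
and $U_1$ unchanged, and the earlier reason applies. If $T_j=t_0$, then
$\tau=t_0$. The swap preserves $V_1(t_0)$ and $R(t_0)$ and cannot decrease
$U_1/(1+U)$, so the threshold stays at its lowest permitted value $t_0$.

We claim that for every vector $\bT$,
\begin{equation}\label{eq:compare}
\sum_{k\in\calB}f_j(\bT^k)\le q\sum_{k\in\calB}g_j(\bT^k).
\end{equation}
Rearranging $(T_k)_{k\in\calB}$ changes neither side. Unless the left side is
zero, we may therefore rearrange as before and obtain \eqref{eq:count}. By
\eqref{eq:tau-est}, the left side is then at most $qU_1/(1+U)$. On the right
side, each of the $U_1$ knockoffs $k$ with $T_k\le t_0$ has
$g_j(\bT^k)\ge 1/(1+U)$, since the swap raises $U$ by at most one. This proves
\eqref{eq:compare}.

Taking expectations gives $\EE f_j(\bT)\le q\,\EE g_j(\bT)$. Since
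$\sum_{j\in\calH_0}g_j(\bT)\le1$, summing over $j\in\calH_0$ yields
$\tFDR\le q$.
\end{proof}

\section{Discussion}\label{sec:discussion}

When $p=1$, Theorem \ref{thm:plain} says that the rank $p$-value
$(1+V_1(T_1))/(1+r)$ is valid, and our argument reduces to the classical proof
of that fact. Every proof of the theorem has to cover this case, and the only
further observation we need for general $p$ is \eqref{eq:swap}. Probability
enters once, through the equality in distribution of $\bT^k$ and $\bT$. An
earlier elementary argument, for the related target-decoy procedure with
independent labels, is due to \citet{he2015}. It takes a different route,
conditioning on the counts at the threshold and comparing with the number of
nulls ahead of the best decoy.

The saving is largest for Theorem \ref{thm:est}. Related results, with the
cutoff placed on the scale of the conformal $p$-values, appear in
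\citet{bates2023}, \citet{marandon2024} and \citet{gao2026}, and
\citet{lee2026} treat leave-one-out estimates. The usual approach first bounds
the FDR by an expectation involving the reciprocal of a modified estimate, and
then bounds that expectation. Here \eqref{eq:compare} does both. The closing
step, that the shares $g_j$ add up to at most one, is a familiar device for
Storey's estimator with independent $p$-values, and we claim no novelty for it.

The count also shows how little is lost in Theorem \ref{thm:plain}. Suppose that
there are no ties, that $q\le1$, and that $c=q(1+r)/p\ge1$. The largest pooled
value gives a nonzero term, so we may rearrange as in the proof. The reason
given for \eqref{eq:swap} applies to every $k\in\calB$ with $T_k\ge\tau$, so
\eqref{eq:count} is an equality. Moreover, $2+V_1(\tau)>cR(\tau)$. Otherwise the
next observed value below $\tau$ would qualify in \eqref{eq:tau}, or, if there
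is none, we would have $2+r\le cp\le1+r$. Since the counts are integers,
$1+V_1(\tau)\ge\lfloor c\rfloor R(\tau)$, and therefore
\[
\frac{\lfloor c\rfloor\,|\calH_0|}{1+r}\le\tFDR\le\frac{c\,|\calH_0|}{1+r}.
\]
This recovers the two-sided bound of \citet{mary2022}, with equality when $c$ is
an integer.

\appendix

\section{The threshold as an infimum}

Call a real number $t$ {\it admissible} if it satisfies the inequality in
\eqref{eq:tau}. For the second procedure, require instead $t\ge t_0$ and the
inequality in \eqref{eq:tau-est}. \citet{weinstein2017} write the threshold as
the infimum $\tau^\circ$ of the admissible numbers. We show that $\tau^\circ$
and $\tau$ give the same rejections, except when $\tau^\circ$ is not admissible
{\it and} an original variable ties with a knockoff at $\tau^\circ$.

Clearly $\tau^\circ\le\tau$. Suppose that $\tau^\circ\le T_j<\tau$ for some
$j\in\calH$. No $t\le T_j$ is admissible: the smallest observed value that is at
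least $t$ has the same counts as $t$, and this would give $\tau\le T_j$. Hence
$\tau^\circ=T_j$, this number is not admissible, and there are admissible $t$
arbitrarily close above it. If no knockoff statistic were equal to $T_j$, then
for such a $t$ close enough we would have $V_1(T_j)=V_1(t)$ and
$R(T_j)\ge R(t)$. This would make $T_j$ admissible, a contradiction.

In the exceptional case, rejecting at $\tau^\circ$ violates the inequality that
defines the procedure, and FDR control can fail. Take $p=1$, $\calH_0=\{1\}$,
$r=4$, $q=1/2$ and $t_0=0$, and let all five statistics equal $0$. For both
procedures the admissible set is $(0,\infty)$. Thus $\tau^\circ=0$, and
rejecting when $T_1\ge\tau^\circ$ gives $\tFDR=1$. With the minimum over
observed values, Theorems \ref{thm:plain} and \ref{thm:est} hold for every
pattern of ties.

\end{document}
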